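# Applying Low-Degree Prices to Preference Elicitation in Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

### Abstract

XOR bids can be elicited efficiently when demand queries may price bundles arbitrarily, but not when they may only price items. We ask how nonlinear the prices have to be, measuring a price function by its degree as a polynomial. For $m$ goods and $t$ atomic bids, we show that $2t+1$ demand queries of degree $O(\log m\log t)$, together with value queries, suffice with polynomial communication. This holds even though market-clearing prices can require degree $m$. For $t\le m$ there is a transition at degree $\Theta(\log m)$: degree $4\log m+O(1)$ permits quasi-polynomially many queries, while degree $0.49\log m$ requires exponentially many. Finally, we show that the degree needed to find a counterexample to a manifest valuation with few queries is $\log^2 m$, up to a factor of $\log\log m$.

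## 1 Introduction

An iterative combinatorial auction gathers information by quoting prices and observing what the agents want to buy. Its designer must decide what form these prices take. Item prices ignore all interactions between goods, while bundle prices may involve interactions among all the goods at once. In between lie prices of *degree $d$*, which attach a surcharge or discount to each set of at most $d$ goods.

The two extremes are understood for XOR bids. Blum et al. [5] show that elicitation with item prices can require $2^{\Omega(\sqrt m)}$ queries. Lahaie and Parkes [11] show that polynomially many queries suffice with bundle prices, because a demand query at Lindahl prices can stand in for an equivalence query. They attribute the difference to the nonlinearity of their prices. We ask how much nonlinearity is needed.

The answer is a polylogarithmic amount, although Lindahl prices themselves can require the largest possible degree. When each agent has at most $m$ atomic bids, our results are as follows.

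| Degree of the prices | Queries needed for elicitation | |
|---|---|---|
| at most $(\frac12-\varepsilon)\log m$ | $2^{m^{\Omega(\varepsilon)}}$ | Theorem 3 |
| $4\log m+O(1)$ | $m^{O(\log m)}$ per agent | Theorem 2 |
| $O(\log^2 m)$ | $O(m)$ demand and $O(m^2)$ value queries per agent | Theorem 1 |

The last row matches the query counts of [11] up to a constant factor. Within the first row, every additional unit of degree can save an exponential number of queries.

We also show that the second logarithm is needed if a demand query is to do the work of an equivalence query. We give a market in which only one atomic bid is unknown and one query of degree $O(\log^2m)$ finds it. At degree $c\log^2m/\log\log m$, for a small constant $c$, the same task takes $m^{1/2-\varepsilon}$ demand queries (Theorem 4). We do not determine the least degree that allows *some* polynomial number of queries. Our results place it between $\Omega(\log m)$ and $O(\log^2m)$.

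**Related work.** Polynomial prices were introduced into auction design by Lahaie [10]. Abernethy et al. [1] bound the convergence rate of subgradient auctions in terms of the degree. Blumrosen and Nisan [6] study item-price queries and queries that list bundle prices explicitly. We know of no earlier polynomial query bound for exact elicitation of XOR bids at polylogarithmic degree, and no earlier superpolynomial lower bound even at degree two. The lower bound of [5] needs only two agents. Ours use many agents, all but one of them publicly known.

Our algorithms extract atomic bids from counterexamples as in [11]. The first builds prices from the probabilistic polynomials of Beigel et al. [2] and Tarui [20]. The second uses Razborov's random parities [18] and arithmetic modulo a power of two, in the spirit of Beigel and Tarui [3]. Theorem 3 is a reduction to Sherstov's lower bound for multiparty disjointness [19], using an observation of Håstad and Goldmann [8].

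Closest to Theorem 4 are lower bounds on the probabilistic degree of OR. Meka et al. [12] and Harsha and Srinivasan [7] obtain roughly $\sqrt{\log m}$, and Bhandari et al. [4] obtain nearly tight bounds for products of affine forms. We borrow their use of inputs of many different weights. Those bounds concern polynomials that usually take an exact value, whereas prices need only satisfy inequalities. Our proof relies on the recent resolution of the asymptotic Gotsman–Linial conjecture [16], and follows Kane [9] in studying the relative change of a polynomial under perturbation.

## 2 The Models

### 2.1 Preference Elicitation

There are $n$ agents and a set $M$ of $m$ goods. An allocation is *optimal* if it maximizes total value. An XOR bid lists bundles with positive values. It gives a bundle $S$ the largest value listed for a subset of $S$, or zero if there is none.

An *atom* of such a valuation $v$ is a nonempty bundle worth strictly more than each of its proper subsets. Every XOR bid for $v$ lists all the atoms, and the atoms alone represent $v$. We write $t$ for a bound on their number. Throughout, $m,t\ge2$ and $\log$ is to base two.

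A *value query* at $S$ returns $v(S)$. A *demand query* consists of a bundle $S$ and prices $p:2^M\to\mathbb R_{\ge0}$ with $p(\emptyset)=0$. The reply is 'YES' if $S$ maximizes $v-p$, and is otherwise any bundle of strictly greater utility. This is the query of [11], and our algorithms work however the agent chooses its reply. Our lower bounds hold even if the agent reports all of its utility-maximizing bundles.

A *manifest valuation* $\tilde v$ is the XOR bid formed by the atoms found so far. Thus $\tilde v\le v$, and a *counterexample* is a bundle $S$ with $v(S)>\tilde v(S)$. As in [11], we charge for queries and communication but not for computation.

### 2.2 Polynomial Prices

Identify a bundle with its indicator vector $x\in\{0,1\}^M$. Every function on bundles is then a unique multilinear polynomial.

**Definition 1** *The **degree** of a demand query is the degree of the multilinear polynomial that represents its prices.*

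Recall that *Lindahl prices* are personalized prices at which an allocation maximizes both the seller's revenue and each agent's utility. We cannot obtain low degree by choosing among them.

**Proposition 1** *There are two XOR bids, with $1$ and $m$ atoms, for which all Lindahl prices have degree $m$.*

**Proof:** Agent 1 wants only $M$, at value $1+2^{-m}$. Agent 2 values every nonempty bundle at 1. The optimal allocation gives $M$ to agent 1. For nonempty $S$, the conditions for agent 2, the seller and agent 1 give in turn
$$1\le p_2(S)\le p_1(M)\le 1+2^{-m}.$$
Hence $\sum_S(-1)^{|S|}p_2(S)$ differs from $-1$ by less than 1. Up to sign, this sum is the coefficient of $\prod_{g\in M}x_g$ in $p_2$. $\square$

Nisan and Segal [15] show that any correct protocol reveals Lindahl prices. It need not quote them, however, and ours will not.

## 3 Parallels between Screens and Demand Queries

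To find a counterexample, it is enough to price every bundle at or above its manifest value while pricing one missing atom below its true value. Overcharging for all other bundles does no harm. The following object does this.

**Definition 2** *A **screen** for a family $\mathcal B$ of bundles is a pair $(H,N)$ of integer-valued functions on bundles such that $N(\emptyset)=1$, $H\ge0$, and $H(S)\ge1$ whenever $S$ contains a member of $\mathcal B$. It **passes** $T$ if $H(T)=N(T)=0$. A bundle is **free** if it is nonempty and contains no member of $\mathcal B$.*

Given $\lambda\ge0$, let $\mathcal B$ consist of the manifest atoms of value greater than $\lambda$. A screen for $\mathcal B$ defines the prices
$$p(S)=\lambda\left[1+N(S)^2(|S|-1)\right]+\tilde v(M)\,|S|\,H(S).\tag{1}$$
These are nonnegative, vanish at $\emptyset$, and have degree at most $1+\max\{\deg H,\,2\deg N\}$.

**Lemma 1** *Suppose the agent is offered $\emptyset$ at prices (1). Any bundle it returns is a counterexample. If the screen passes some $T$ with $v(T)>\lambda$, the agent returns a bundle.*

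**Proof:** Every nonempty bundle costs at least $\lambda$. A bundle of manifest value greater than $\lambda$ contains a member of $\mathcal B$, so it costs at least $\tilde v(M)$. Thus $p\ge\tilde v$, and a returned bundle satisfies $v(S)>p(S)\ge\tilde v(S)$. A passed bundle costs exactly $\lambda$, which gives the second claim. $\square$

## 4 From Screens to Preference Elicitation

Figure 1 searches for the atoms of one agent, from high values to low. Running it for every agent determines the valuations, and hence an optimal allocation and the Vickrey payments.

> Start with any atoms known in advance, and with $\theta=\infty$. Repeat:
>
> 1. Let $\lambda$ be the largest value below $\theta$ of a manifest atom, or 0 if there is none. Let $\mathcal B$ be the manifest atoms of value greater than $\lambda$.
> 2. Choose a list of screens for $\mathcal B$. Offer $\emptyset$ at prices (1) for each in turn, stopping if the agent returns a bundle $S$.
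> 3. If it does, go through the goods of $S$ with value queries, deleting each good whose removal preserves the value. Add the resulting atom to $\tilde v$.
> 4. If it does not, halt when $\lambda=0$, and otherwise set $\theta=\lambda$.

Figure 1: Eliciting an XOR bid with screens.

Call a round *faithful* if either no missing atom of value greater than $\lambda$ is free, or some screen in the list passes such an atom.

**Lemma 2** *The algorithm halts within $2t+1$ rounds and makes at most $t(m+1)$ value queries. If every round is faithful, it ends with $\tilde v=v$.*

**Proof:** By monotonicity, step 3 produces an atom $T\subseteq S$ with $v(T)=v(S)$, using at most $m+1$ value queries. The atom is new because $\tilde v(T)\le\tilde v(S)<v(T)$. Every other round, except the last, lowers $\theta$ to the value of an atom. This proves the bounds.

We claim that in a faithful run every missing atom has value at most $\theta$. Suppose this holds at the start of a round, and let $T$ be a missing atom of value greater than $\lambda$. A manifest atom inside $T$ has value less than $v(T)\le\theta$, and hence at most $\lambda$. So $T$ is free, and by faithfulness and Lemma 1 the agent returns a bundle. Step 4 is therefore reached only when all missing atoms have value at most $\lambda$. This preserves the claim, and for $\lambda=0$ it means that no atom is missing. $\square$

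### 4.1 Polynomially Many Queries

We recall the following construction with its proof.

**Lemma 3** ([2, 20]) *For $B\subseteq M$ and $0<\gamma\le\frac12$, there is a random integer-valued polynomial $P_B$ of degree $O(\log m\log(1/\gamma))$ such that $P_B(S)=1$ whenever $B\subseteq S$, and $\Pr[P_B(S)\ne0]\le\gamma$ for every other $S$.*

**Proof:** For each $\ell=1,\dots,\lceil\log m\rceil+1$, draw $\lceil8\ln(1/\gamma)\rceil$ subsets $R\subseteq B$, keeping each good independently with probability $2^{-\ell}$. Let $P_B(S)$ be the product of the affine functions $1-|R\setminus S|$. If $B\subseteq S$, every factor is 1. If $|B\setminus S|=k\ge1$, some $\ell$ has $\frac14<k2^{-\ell}\le\frac12$. Each factor drawn for this $\ell$ vanishes with probability $k2^{-\ell}(1-2^{-\ell})^{k-1}\ge\frac18$. $\square$

**Theorem 1** *For $0<\delta\le\frac12$, an XOR bid with at most $t$ atoms can be learned with probability $1-\delta$ from $t(m+1)$ value queries and $2t+1$ demand queries of degree $O(\log m\log(t/\delta))$. It can be learned deterministically from $O(tm)$ value and demand queries, the latter of degree $O(\log m\log t)$. Both algorithms have polynomial communication.*

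**Proof:** In round $k$, use the single screen
$$H(S)=\sum_{B\in\mathcal B}P_B(S)^2,\qquad N(S)=P_M(M\setminus S),$$
drawn afresh with $\gamma=\delta/(2k^2(|\mathcal B|+1))$. Given the history, any fixed free bundle fails to pass with probability at most $\delta/(2k^2)$. So all rounds are faithful with probability at least $1-\delta$, and Lemma 2 applies.

With $\gamma=1/(2(|\mathcal B|+1))$, each free bundle passes with probability at least $\frac12$. By a union bound, some list of $m+1$ screens passes every free bundle. The deterministic algorithm finds such a list by exhaustive search.

A price function is specified by the values $\lambda$ and $\tilde v(M)$ and the subsets $R$. The subsets take polynomially many bits. $\square$

The same polynomials lower the degree of any protocol that quotes sparse polynomials, whatever the agents' valuations.

**Proposition 2** *Let $(p,S_0)$ be a demand query in which $p$ has at most $t$ monomials, and let $0<\delta\le\frac12$. One can draw prices $p'$ of degree $O(\log m\log(t/\delta))$ such that, for any fixed valuation, with probability at least $1-\delta$ every valid reply to $(p',S_0)$ is a valid reply to $(p,S_0)$.*

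**Proof:** Take $\gamma=\delta/(6t)$. Replace the monomial of each set $B$ by $P_B(S)^2$ if its coefficient is positive, and by $P_B(S)^2(1-|B\setminus S|)$ otherwise. Then $p'\ge p$ everywhere. Fix a bundle $T$ maximizing $v-p$. With probability at least $1-\delta/2$, the two prices agree at $\emptyset$, $S_0$ and $T$. Redrawing until $p'(\emptyset)=0$ at most doubles the failure probability. When they agree, a bundle preferred to $S_0$ under $p'$ is also preferred under $p$, and 'YES' shows that $S_0$ is as good as $T$ under $p$. $\square$

### 4.2 Logarithmic Degree

Lemma 3 pays a factor of $\log m$ for not knowing how many goods of $B$ are absent. Parities avoid this cost. Prices cannot reduce an integer modulo a power of two at low degree, but the auctioneer can try each possible quotient in a separate query.

**Theorem 2** *An XOR bid with at most $t$ atoms can be learned deterministically from $m^{O(\log t)}$ queries, using prices of degree at most $4\lceil\log t\rceil+3$.*

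**Proof:** Let $k\ge1$ be least with $2^k\ge2|\mathcal B|$. For each $B\in\mathcal B$, draw uniform subsets $R_1,\dots,R_k$ of $B$ and put $\ell_i=|R_i\setminus S|$. Expanding $(1+(1-2)^\ell)/2$ gives
$$\mathbf 1[\ell\text{ is even}]=\sum_{a\ge0}e_a\binom{\ell}{a},\qquad e_0=1,\quad e_a=-(-2)^{a-1}\ \ (a\ge1).$$
Multiply these expressions for $\ell_1,\dots,\ell_k$. A term with $a_1+\dots+a_k\ge2k$ has a coefficient divisible by $2^k$. Dropping all such terms leaves an integer-valued polynomial $F_B$ of degree at most $2k-1$, with
$$F_B(S)\equiv\mathbf 1[\ell_1,\dots,\ell_k\text{ are all even}]\pmod{2^k}.$$

Let $F=\sum_BF_B$. Modulo $2^k$, it counts the members of $\mathcal B$ whose parities are all even. If $S$ contains a member of $\mathcal B$, this count lies between 1 and $|\mathcal B|<2^k$. Hence
$$H=(F-c)^2,\qquad N=1-x_g$$
is a screen for every multiple $c$ of $2^k$ and every good $g$.

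If $T$ is free, each $B$ is counted with probability $2^{-k}$. So $F(T)$ is a multiple of $2^k$ with probability at least $\frac12$. In that case $c=F(T)$ and any $g\in T$ give a screen that passes $T$. By a union bound, some $m+1$ choices of $F$ serve all free bundles. We list the screens for these choices, all $g$, and all relevant $c$. Since
$$|F|\le t\,8^k(2m)^{2k}=m^{O(\log t)},$$
the list has length $m^{O(\log t)}$. The prices have degree at most $4k-1$, and Lemma 2 applies. $\square$

## 5 A Market with One Unknown Bid

Both lower bounds use a market with $b$ blocks of width $w\ge2$. Block $j$ has goods $a_{ji}$ and $\bar a_{ji}$ for $1\le i\le w$, and *tokens* $c_{j0},\dots,c_{j,w-1}$.

The *lead agent* has the following *base atoms*, each of value 1: every single token, every pair $\{a_{ji},\bar a_{ji}\}$, and every set $\{a_{j1},\dots,a_{jw}\}$. Call this valuation $v_0$.

For $z\in(\{0,1\}^w)^b$, let $T(z)$ contain $a_{ji}$ when $z_{ji}=0$ and $\bar a_{ji}$ when $z_{ji}=1$. Call $z$ *valid* if none of its blocks is zero. Equivalently, $T(z)$ contains no base atom. The lead agent's true valuation $v_z$ has the additional atom $T(z)$, of value $\frac12$, for an unknown valid $z$. Every proper superset of $T(z)$ contains a base atom, so $v_z$ and $v_0$ differ only at $T(z)$.

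For each $(j,i)$ there is a publicly known *helper*. It bids 1 on $\{a_{ji},c_{j0}\}$, and on each $\{x,c_{jk}\}$ with $x\in\{a_{ji},\bar a_{ji}\}$ and $k\in\{i-1,i\}\cap\{1,\dots,w-1\}$. If $m>3bw$, each remaining good is made a base atom and is given a helper who bids 1 on that good alone. There are at most $m$ agents, each with at most $m$ atoms.

**Definition 3** *A polynomial $f(z)$ is **sound** if $f(z)\le0$ for every invalid $z$.*

**Lemma 4** *Suppose that for every valid $z$, an algorithm finds an optimal allocation with probability at least $\frac23$, using at most $Q$ demand queries of degree at most $d$ and at most $Q'$ value queries. Then for every distribution $\mu$ on valid strings,*
$$\tfrac23\le Q\max_f\mu(f>0)+(Q'+1)\max_z\mu(z),$$
*where $f$ ranges over sound polynomials of degree at most $d$.*

**Proof:** We first show that an optimal allocation reveals $z$. Satisfying all helpers uses every token, every remaining good, and one good from each pair. It also uses some $a_{ji}$ in each block, to accompany $c_{j0}$. So if the lead agent receives a base atom, some helper is unsatisfied, and the welfare is at most the number of helpers.

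If the lead agent receives $T(z)$, pick in each block an index $i^*$ with $z_{ji^*}=1$. Give each helper the remaining good of its pair. Give helper $i^*$ the token $c_{j0}$, each helper $i<i^*$ the token $c_{ji}$, and each helper $i>i^*$ the token $c_{j,i-1}$. All helpers are satisfied, and the welfare exceeds their number by $\frac12$. Thus every optimal allocation gives the lead agent exactly $T(z)$.

Now fix the algorithm's coins and run it against $v_0$, within its query budget. For a quoted price $p$, let $\pi$ be the least price of a bundle containing a base atom. Then
$$f_p(z)=\pi-p(T(z))$$
is sound and has degree at most $d$. If $z$ is valid and $f_p(z)\le0$, the utility of $T(z)$ is at most $\frac12-\pi<1-\pi$, so $v_z$ and $v_0$ have the same utility-maximizing bundles.

The algorithm can therefore succeed on $z$ only if, in the run against $v_0$, some $f_p(z)$ is positive, or $T(z)$ is value-queried, or $T(z)$ is output. Averaging over $z$ and the coins proves the lemma. $\square$

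## 6 Communication Complexity

In the number-on-the-forehead model, $w$ players communicate by broadcast. There are sets $X_1,\dots,X_w\subseteq\{1,\dots,b\}$, and player $i$ sees all of them except $X_i$. In a *Merlin–Arthur protocol* for disjointness, the players receive a common proof and then run a randomized protocol. If $\bigcap_iX_i=\emptyset$, some proof must be accepted with probability at least $\frac23$. Otherwise every proof must be accepted with probability at most $\frac13$. The cost is the proof length plus the communication. We use three known facts.

- Every Merlin–Arthur protocol for disjointness costs $\Omega((b/4^w)^{1/8})$ (Sherstov [19]).
- A linear threshold function of $K$ Boolean inputs can be written with integer weights of $O(K\log K)$ bits (Muroga [13]).
- If $w$ players each know an $\ell$-bit integer, they can decide whether the sum is positive, with error at most $\frac13$, using $(w\log\ell)^{O(1)}$ bits (Nisan [14]).

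**Theorem 3** *Fix $\varepsilon>0$. Let $m$ be sufficiently large and $1\le d\le(\frac12-\varepsilon)\log m$. In the market with $w=d+1$ and $b=\lfloor m/(3w)\rfloor$, finding an optimal allocation with probability $\frac23$ takes at least $2^{m^{\varepsilon/5}}$ queries if prices have degree at most $d$. One demand query of degree $d+1$ suffices.*

**Proof:** For the last claim, price each bundle at the number of base atoms it contains. Then $T(z)$ is the only bundle of positive utility for the lead agent.

Suppose $q\ge1$ queries suffice at degree $d$. A single valid string is the positive set of a sound polynomial of degree one, namely $\frac12$ minus the Hamming distance to it. So by Lemma 4, every $\mu$ admits a sound $f$ of degree at most $d$ with $\mu(f>0)\ge1/(5q)$. Apply this repeatedly to the uniform distribution on the valid strings not yet covered. We obtain at most $5qm$ sound polynomials whose positive sets cover all valid strings.

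Put $X_i=\{j:z_{ji}=0\}$, so that $z$ is valid exactly when $\bigcap_iX_i=\emptyset$. Merlin names a polynomial $f$ in the cover, and the players test whether $f(z)>0$. This is a threshold function of at most $(m+1)^d$ monomials, so we may take its weights to be integers of $m^{O(d)}$ bits.

Each monomial involves at most $d$ of the $d+1$ sets, so some player can evaluate it. Assign it to such a player, and let each player add up its weighted monomials. Nisan's protocol then completes the test with $(\log m)^{O(1)}$ bits. By Sherstov's bound,
$$\log q+(\log m)^{O(1)}\ge\Omega\left((m^{2\varepsilon}/\log m)^{1/8}\right),$$
which gives $\log q\ge m^{\varepsilon/5}$ for large $m$. $\square$

## 7 The Degree Needed for One Counterexample

In any market of Section 5, apply Lemma 1 with $\tilde v=v_0$, $\lambda=0$, and the screen of Theorem 1. The only counterexample is $T(z)$. Thus one demand query of degree $O(\log^2m)$ finds the optimal allocation with probability $\frac23$. This degree is nearly optimal even if many more queries are allowed.

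**Theorem 4** *For every $0<\varepsilon<\frac12$ there is $c>0$ such that, for all large $m$, some market of Section 5 has the following property. Any algorithm that finds an optimal allocation with probability $\frac23$, using prices of degree at most $c\log^2m/\log\log m$ and at most $2^{\sqrt m}$ value queries, needs at least $m^{1/2-\varepsilon}$ demand queries.*

We first show that a low-degree polynomial that is often positive is, somewhere, nearly constant in one block. A sound polynomial must nevertheless drop to zero or below when that block is zeroed. We then show that such a drop requires large degree.

Both steps use the following theorem.

**Theorem 5** (OpenAI [16]) *If $f$ has degree at most $d$ on $\{0,1\}^s$, then the truth value of $f>0$ differs at the endpoints of at most an $8d/\sqrt s$ fraction of the edges of the cube.*

### 7.1 Finding a Nearly Constant Block

Let $\Omega$ be a finite probability space. A function from $\Omega^s$ to a Euclidean space has *order at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. Write $\operatorname{dir}h=h/\|h\|$, with $\operatorname{dir}0=0$. Write $x^{i\leftarrow y}$ for $x$ with coordinate $i$ replaced by $y$.

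The first part of the next lemma is a standard reduction to the cube; compare Peres [17].

**Lemma 5** *Let $G$ have order at most $d$. Draw $x\in\Omega^s$, and obtain $x'$ by resampling a uniformly chosen coordinate.*

*(a) If $G$ is real-valued, exactly one of $G(x),G(x')$ is positive with probability at most $8d/\sqrt s$.*

*(b) In general, $\mathbb E\|\operatorname{dir}G(x)-\operatorname{dir}G(x')\|\le8\pi d/\sqrt s$.*

**Proof:** Draw two samples for each coordinate, and let a point of $\{0,1\}^s$ select between them. On this cube $G$ has degree at most $d$, and a random edge has the law of $(x,x')$. Theorem 5 gives (a).

For (b), apply (a) to $\langle\zeta,G\rangle$ for a standard Gaussian vector $\zeta$. The test $\langle\zeta,\cdot\rangle>0$ separates nonzero vectors $h,h'$ with probability equal to their angle divided by $\pi$. This is at least $\|\operatorname{dir}h-\operatorname{dir}h'\|/\pi$. If exactly one vector is zero, the probability is $\frac12\ge1/\pi$. $\square$

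**Lemma 6** *There is an absolute integer constant $C$ with the following property. Let $d\ge2$, $0<\eta\le\frac12$ and $s\ge(d/\eta)^C$. If $f:\Omega^s\to\mathbb R$ has order at most $d$ and $\Pr[f>0]\ge\frac12$, then there are $x$ and $i$ with $f(x)>0$ and*
$$\Pr_{y\in\Omega}\left[\,|f(x^{i\leftarrow y})-f(x)|>\eta f(x)\,\right]\le\eta.$$

**Proof:** Suppose not. We will produce a nonzero mixed difference of $f$ in $d+1$ coordinates, which is impossible. Set
$$J=\lceil\eta^{-1}\ln(10(d+1))\rceil,\qquad\sigma=\frac{\eta}{4\sqrt J},\qquad\delta=\frac{\sigma^2}{16d}.$$
Number the coordinates in uniformly random order. Draw independent samples $y_{i0},\dots,y_{iJ}$ for each coordinate $i$, and let $x=(y_{i0})_i$.

For a vector-valued function $G$, define
$$S_iG(\xi)=\big(G(\xi^{i\leftarrow y_{ia}})\big)_{a=0}^J.$$
Let $\Pi_i$ subtract the mean over the new index $a$. This is an orthogonal projection. The *spread* of a value $h$ of $S_iG$ is $\operatorname{sp}(h)=\|\Pi_i\operatorname{dir}h\|$, which is 1-Lipschitz in $\operatorname{dir}h$.

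Put $G_0=f$ and $G_r=\Pi_rS_rG_{r-1}$. Each summand of $f$ ignores one of the first $d+1$ coordinates, so
$$G_{d+1}=0.\tag{2}$$

We now choose the ordering and samples so that two events hold.

*First event.* By our supposition, with probability at least $\frac12\cdot\frac9{10}$, we have $f(x)>0$ and each $i\le d+1$ has a sample that changes $f(x)$ by more than $\eta f(x)$. In that case let $h=S_if(x)$ and $\Delta=\max_a|h_a-h_0|>\eta h_0$. Then $\|\Pi_ih\|\ge\Delta/\sqrt2$ and $\|h\|\le\sqrt{2J}\cdot2\Delta/\eta$. Hence
$$\operatorname{sp}(S_if(x))\ge\sigma\qquad(i\le d+1).\tag{3}$$

*Second event.* For all $0\le r<d$, all distinct $i,j\in\{r+1,\dots,d+1\}$, and all $1\le a\le J$, we require
$$\|\operatorname{dir}S_iG_r(x)-\operatorname{dir}S_iG_r(x^{j\leftarrow y_{ja}})\|\le\delta.\tag{4}$$
Condition on the identities and samples of coordinates $1,\dots,r$ and $i$. Then $S_iG_r$ is a fixed function of order at most $d$ of the remaining coordinates. There are at least $s/2$ of these, and coordinate $j$ is uniform among them. By Lemma 5(b) and Markov's inequality, (4) fails with probability at most $36d/(\delta\sqrt s)$. There are at most $(d+1)^3J$ conditions, so for large $C$ the total failure probability is below $0.45$.

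Fix an outcome satisfying (3) and (4). We prove by induction on $r\le d$ that
$$\operatorname{sp}(S_jG_r(x))\ge\sigma\left(1-\frac r{2d}\right)\qquad(r<j\le d+1).\tag{5}$$
The case $r=0$ is (3). For the step, let $j>r+1$ and consider the array $A=S_{r+1}S_jG_r(x)$. Its rows are indexed by the samples for coordinate $r+1$, and its columns by those for coordinate $j$.

By (4) and (5), every column has spread at least $\sigma/2-\delta\ge\sigma/4$, and is in particular nonzero. So $A'=\Pi_{r+1}A$, which is $S_jG_{r+1}(x)$ up to the order of indices, satisfies
$$\|A'\|\ge\sigma\|A\|/4>0.$$

Let $e=\operatorname{dir}S_jG_r(x)$ be the direction of row 0, and let $\rho$ be the vector of row norms. By (4), $A=\rho\otimes e+E$ with $\|E\|\le\delta\|A\|$. Therefore
$$A'=(\Pi_{r+1}\rho)\otimes e+E',\qquad\|E'\|\le(4\delta/\sigma)\|A'\|.$$
It follows that
$$\|\Pi_jA'\|\ge\|\Pi_{r+1}\rho\|\operatorname{sp}(e)-\|E'\|\ge\|A'\|\operatorname{sp}(e)-2\|E'\|.$$
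The spread thus falls by at most $8\delta/\sigma=\sigma/(2d)$, proving (5).

At $r=d$, inequality (5) gives $G_{d+1}(x)\ne0$, contradicting (2). $\square$

### 7.2 Extrapolating to the Zero Block

**Lemma 7** *Let $w$ be sufficiently large and $D=\lfloor\log^2w/(400\log\log w)\rfloor$. Let $P$ be a multilinear polynomial in $w$ variables of degree at most $D$. Suppose that for each $1\le k\le w$, we have $|P(y)|\le1/w$ on all but a $1/w$ fraction of the Boolean points of weight $k$. Then $|P(0)|<1$.*

**Proof:** Regard $P$ as a polynomial on $\mathbb R^w$, and write $\Delta_uP(y)=P(y)-P(y+u)$. Any $D+1$ of these operators annihilate $P$. Telescoping therefore gives, for any vectors $u_1,\dots,u_{D+1}$,
$$P(0)=\sum_{a=1}^{D+1}(\Delta_{u_1}\cdots\Delta_{u_{a-1}}P)(u_a).\tag{6}$$
We choose the vectors at random so that every summand is small.

Put $h=\lfloor\frac14\log w\rfloor$, $K=D^{11}$ and $\tau=2^h/w\le w^{-3/4}$. Index $a$ has *level* $\lceil a/h\rceil$. Independently for each $a$ of level $\ell$, choose a count uniformly from $\{1,\dots,K^\ell\}$. Let $u_a$ be the sum of that many independent, uniformly chosen standard basis vectors. The total number of draws is at most
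$$(D+1)K^{\lceil(D+1)/h\rceil}\le w^{0.22+o(1)}\le w^{1/4}.$$
So the probability of a *collision*, meaning a repeated basis vector, is at most $w^{-1/2}$.

Fix $a$, of level $\ell$. Let $G_0$ be obtained from $P$ by applying the operators of the earlier indices of the same level. Then $G_0(u_a)$ is a signed sum of at most $2^h$ values of $P$. Each argument, conditioned on its number of draws and on their being distinct, is a uniform Boolean point of positive weight. Hence
$$\Pr[\text{no collision and }|G_0(u_a)|>\tau]\le\tau.\tag{7}$$

It remains to apply the operators of lower level. Put $G_j=\Delta_{u_j}G_{j-1}$ for $1\le j\le(\ell-1)h$. We claim that
$$\Pr\big[\,|G_{j-1}(u_a)|\le\tau<|G_j(u_a)|\,\big]\le27D^{-3}.\tag{8}$$
In this event, $G_{j-1}(u_a)$ and $G_{j-1}(u_a+u_j)$ cannot both lie in $[-\tau,0]$, nor both in $(0,\tau]$. One of the three tests $G_{j-1}<-\tau$, $G_{j-1}>0$ and $G_{j-1}>\tau$ therefore separates $u_a$ from $u_a+u_j$.

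Condition on $G_{j-1}$, which is independent of $(u_a,u_j)$. Let $s=D^8$, and take independent copies $u$ of $u_a$ and $\xi_1,\dots,\xi_s$ of $u_j$. The function
$$\omega\mapsto G_{j-1}\Big(u+\sum_i\omega_i\xi_i\Big)$$
has degree at most $D$ on $\{0,1\}^s$. By Theorem 5, each test separates the endpoints of a random edge with probability at most $8D^{-3}$.

These endpoints correspond to vectors $y$ and $y+\xi_i$, with $\xi_i$ independent of $y$. The number of draws making up $y$ is uniform on $\{1,\dots,K^\ell\}$ plus an independent shift of at most $sK^{\ell-1}$. So $(y,\xi_i)$ is within total variation distance $s/K=D^{-3}$ of $(u_a,u_j)$. Summing over the three tests proves (8).

By (7) and (8), every summand of (6) has absolute value at most $\tau$, except with probability
$$w^{-1/2}+(D+1)\tau+27(D+1)^2D^{-3}=o(1).$$
Thus $|P(0)|\le(D+1)\tau<1$. $\square$

**Proof of Theorem 4:** With $C$ from Lemma 6, set
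$$w=\lfloor m^{\varepsilon/(3C+2)}\rfloor,\qquad s=w^{3C},\qquad k=\lfloor m/(3ws)\rfloor\ge m^{1-\varepsilon}.$$
Take $b=ks$ blocks, divided into $k$ groups of $s$. Let $D$ be as in Lemma 7, so that $D\ge c\log^2m/\log\log m$ for some $c=c(\varepsilon)>0$. Under $\mu$, each block independently receives a uniform weight in $\{1,\dots,w\}$ and then a uniform string of that weight.

We claim that every sound $f$ of degree at most $D$ satisfies
$$\mu(f>0)\le8D/\sqrt k.\tag{9}$$
Choose a random group, and let $\beta$ be the conditional probability of $f>0$ given the other groups. Lemma 5(a), with groups as coordinates, gives $2\,\mathbb E[\beta(1-\beta)]\le8D/\sqrt k$. Since $\mathbb E\beta=\mu(f>0)$, this proves (9) provided $\beta<\frac12$ always.

Suppose instead that some group and some setting of the others give $\beta\ge\frac12$. Apply Lemma 6 to this restriction of $f$, with blocks as coordinates and $\eta=w^{-2}$. This is permitted because $D/\eta\le w^3$. For the resulting $x$ and $i$, let
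$$P(y)=1-f(x^{i\leftarrow y})/f(x).$$
Each weight has probability $1/w$, so $P$ meets the hypothesis of Lemma 7. But soundness gives $P(0)\ge1$, a contradiction. This proves (9).

Every string has probability at most $w^{-b}$, and $b\ge\sqrt m$. With $Q'\le2^{\sqrt m}$, Lemma 4 now gives $\frac23\le8DQ/\sqrt k+o(1)$. Hence $Q\ge m^{1/2-\varepsilon}$ for large $m$. $\square$

## 8 Conclusions and Future Work

Prices that elicit preferences can have far lower degree than prices that clear the market. For XOR bids of polynomial size, interactions among $O(\log^2m)$ goods recover the query and communication guarantees of unrestricted bundle prices, and interactions among $\Theta(\log m)$ goods are necessary and sufficient for quasi-polynomial elicitation.

The main remaining question concerns degrees between these two. Theorem 4 rules out finding a counterexample with $m^{1/2-\varepsilon}$ queries there, up to the $\log\log m$ factor, but it does not rule out a larger polynomial. We conjecture that polynomial elicitation requires degree $\log^{2-o(1)}m$.

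It would also be useful to know whether the lower bounds hold with only two XOR bidders. Finally, our prices need not be monotone, and they are succinct in factored form but not as lists of coefficients. We do not know what degree is needed if a larger bundle may never cost less.
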